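# WHICH GENERATORS ADMIT UNIFORM A PRIORI ESTIMATES FOR PARTIAL OUTER CONVEXIFICATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up-Rounding converges for semilinear evolution equations without differentiability assumptions, but the known proof gives no error estimate. We ask when an estimate exists that is uniform over all relaxed controls, all initial values in the unit ball, and all nonlinearities with given bounds on their size at the origin, their Lipschitz constant and their variation in time. For a semigroup on a Hilbert space, rescaled to be exponentially stable, this happens if and only if the semigroup is immediately norm continuous. In the same setting, first order is attainable with free switching times if and only if the semigroup is analytic. Sum-Up-Rounding attains it on quadratically graded grids if and only if the semigroup is also similar to a contraction semigroup. On equidistant grids it is attainable if and only if the generator is bounded. For analytic semigroups on Banach spaces, we determine the worst-case error on $N$ equidistant cells up to constants. It is $\sqrt{\log N}/N$ for the heat equation in $L^2(\mathbb R^d)$. Two examples show that, on general Banach spaces, the existence of an estimate lies strictly between norm continuity and resolvent decay.

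**Mathematics Subject Classification.** 49M20, 49M25, 47D06, 90C11.

## 1. Introduction

Mixed-integer optimal control problems (MIOCPs) with PDE constraints are often solved in two steps. One first solves a continuous relaxation and then rounds the resulting control. An a priori estimate tells in advance how fine the rounding grid must be for a prescribed accuracy. This article is about the PDEs for which such an estimate can exist.

We consider problems of the form

$$\min_{x,v}\ J(x)\quad\text{s.t.}\quad \dot x(t)=Ax(t)+f_{v(t)}(t,x(t)),\quad x(0)=x_0,\quad v(t)\in\{1,\dots,m\}\tag{MIOCP}$$

on $[0,1]$. Here $m\ge2$, and $A$ generates a $C_0$-semigroup $T=(T(t))_{t\ge0}$ on a real Banach space $X\neq\{0\}$. Continuous-valued controls are not changed by rounding, so we include them in the time dependence of the $f_i$. Partial outer convexification and relaxation lead to

$$\min_{x,\alpha}\ J(x)\quad\text{s.t.}\quad \dot x(t)=Ax(t)+\sum_{i=1}^m\alpha_i(t)f_i(t,x(t)),\quad x(0)=x_0,\tag{RC}$$

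where $\alpha$ is a *relaxed control*, that is, a measurable function $[0,1]\to[0,1]^m$ with $\sum_i\alpha_i=1$. We write $x_\alpha$ for the mild solution. The *binary* controls, which take values in $\{0,1\}^m$, correspond to the controls of (MIOCP).

**Definition 1.1** (Sum-Up-Rounding, [18]). Let $0=t_0<\dots<t_N=1$. For $k=0,\dots,N-1$, Sum-Up-Rounding (SUR) defines a binary control $\beta$ on the cell $[t_k,t_{k+1})$ by activating the smallest index $i$ that maximizes the score

$$\int_0^{t_{k+1}}\alpha_i(s)\,\mathrm ds-\int_0^{t_k}\beta_i(s)\,\mathrm ds.$$

We use the *equidistant* grids $t_k=k/N$ and the *graded* grids $t_k=(k/N)^2$. Throughout, $\phi:=\alpha-\beta$ and $\Phi(t):=\int_0^t\phi(s)\,\mathrm ds$.

**Proposition 1.2** (Thm. 5 in [18]). *SUR yields $|\Phi_i(t)|\le(m-1)\max_k(t_{k+1}-t_k)$ for all $i$ and $t$.*

SUR does not look beyond the current cell, so this bound applies to every initial part of the grid. Together with $|\Phi_i(t)|\le t$, it gives

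$$|\Phi_i(t)|\le C/N\ \text{ on equidistant grids},\qquad|\Phi_i(t)|\le C\sqrt t/N\ \text{ on graded grids}.\tag{1.1}$$

Sager, Bock and Diehl [18] deduced a state error of order $1/N$ for ODEs. Hante and Sager [9] obtained this order for semilinear equations under the assumption that $s\mapsto T(t-s)f_i(s,x_\alpha(s))$ has a uniformly bounded derivative. Further rates are known for a class of hyperbolic systems [8] and for particular problems with compact control-to-state operators [13].

Manns and Kirches [15] removed the differentiability assumption. They proved that $x_\beta\to x_\alpha$ uniformly in time for every $C_0$-semigroup and Lipschitz nonlinearities. They also pointed out that their argument does not yield a priori estimates.

### 1.1. Contribution

We determine how far the convergence result of [15] can be made quantitative, uniformly over the Lipschitz data of Definition 2.1. On Hilbert spaces we characterize the generators that admit some estimate, an estimate of a given order $\theta<1$, and an estimate of first order. At first order the answer depends on how the switching times are chosen, and three different classes of generators appear. On Banach spaces we find the exact order on equidistant grids for every analytic semigroup. We also show that the Hilbert space criterion for the existence of an estimate does not extend to Banach spaces.

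The classes of semigroups that occur are classical. On Hilbert spaces, You [22] characterized immediate norm continuity by resolvent decay, and Wakaiki [21] treats polynomial decay. Mátrai [16] and Chill and Tomilov [4] showed that You's theorem fails on Banach spaces. Jacob, Schwenninger and Zwart [11] linked similarity to contractions with $L^\infty$-admissibility of control operators. Our contribution is the two-sided connection between these properties and the rounding error.

### 1.2. Structure of the remainder

Section 2 states the results. Section 3 proves the general estimates and the characterizations. Section 4 treats the heat equation and constructs the two Banach space examples. Section 5 concludes, and the appendices state the cited results that the proofs use.

## 2. Main statements and consequences

We fix $m\ge2$ and $L>0$, and assume throughout that

$$\|T(t)\|\le Me^{-\omega t}\quad\text{for some }\omega>0.\tag{2.1}$$

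This is a normalization. For any generator, $A-aI$ satisfies (2.1) for some $a\ge0$. Replacing $f_i$ by $f_i+ax$ then leaves the equation unchanged and alters Lipschitz constants by at most $a$. So the results apply to all generators if $L>a$ and the conditions are imposed on $A-aI$.

We write $R(z):=(z-A)^{-1}$ on the complexification of $X$. Constants $c,C>0$ may depend on $A$, $m$ and $L$, but not on $N$ or on the instance. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Definition 2.1** (Instances). An *instance* consists of a relaxed control $\alpha$, an initial value with $\|x_0\|\le1$, and functions $f_i:[0,1]\times X\to X$ such that

$$\|f_i(t,0)\|\le L,\qquad\|f_i(t,x)-f_i(s,y)\|\le L\big(|\kappa(t)-\kappa(s)|+\|x-y\|\big)$$

for some nondecreasing $\kappa:[0,1]\to[0,1]$.

The function $\kappa$ accommodates continuous-valued controls of bounded variation. Some restriction in time is necessary even for $X=\mathbb R$, as $f_1=L\cos\lambda t$ and $\alpha_1=(1+\cos\lambda t)/2$ show for large $\lambda$.

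**Definition 2.2** (Worst-case errors). The *error* of $\beta$ is $\|x_\alpha-x_\beta\|_\infty:=\sup_{t\le1}\|x_\alpha(t)-x_\beta(t)\|$. Each of the following numbers is a supremum over all instances.

- $E_N^{\rm free}$ is the supremum of the infimal error among binary controls with at most $N$ intervals of constancy.
- $E_N^{\rm eq}$ is the supremum of the minimal error among binary controls that are constant on the $N$ equidistant cells.
- $S_N^{\rm eq}$ and $S_N^{\rm gr}$ are the suprema of the error of SUR on the equidistant and the graded grid.

We write $S_N^{\rm dom}$ for the variant of $S_N^{\rm eq}$ restricted to instances with $x_0\in D(A)$ and $\|Ax_0\|\le1$.

Clearly $E_N^{\rm free}\le E_N^{\rm eq}\le S_N^{\rm eq}$ and $E_N^{\rm free}\le S_N^{\rm gr}$. The numbers $E_N^{\rm free}$ and $E_N^{\rm eq}$ are also the worst gaps between the binary and the relaxed optimal values for $1$-Lipschitz objectives on $C([0,1],X)$. To see this, take $J(x)=\|x-x_\alpha\|_\infty$.

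Recall that $T$ is *immediately norm continuous* if it is continuous on $(0,\infty)$ in the operator norm.

**Theorem 2.3** (Existence of estimates). *Let $X$ be a Hilbert space and let $e_N$ be any one of $E_N^{\rm free},E_N^{\rm eq},S_N^{\rm eq},S_N^{\rm gr}$. With $\rho_N:=1/N+\sup_{\lambda\in\mathbb R}\min\{1,|\lambda|/N\}\|R(\mathrm i\lambda)\|$, we have*

$$c\sup_{|\lambda|\ge32N}\|R(\mathrm i\lambda)\|\le e_N\le C\rho_N\log(e+1/\rho_N).\tag{2.2}$$

*(a) We have $e_N\to0$ if and only if $T$ is immediately norm continuous. Otherwise $\inf_Ne_N>0$.*

*(b) For $0<\theta<1$, we have $e_N=O(N^{-\theta})$ if and only if $\|R(\mathrm i\lambda)\|=O(|\lambda|^{-\theta})$ as $|\lambda|\to\infty$.*

We call $T$ *similar to a contraction semigroup* if it is contractive for an equivalent scalar product.

**Theorem 2.4** (First order). *Let $X$ be a Hilbert space.*

*(a) $E_N^{\rm free}=O(1/N)$ holds if and only if $T$ is analytic.*

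*(b) Each of $S_N^{\rm gr}=O(1/N)$ and $S_N^{\rm dom}=O(1/N)$ holds if and only if $T$ is analytic and similar to a contraction semigroup. If $T$ is not of this kind, then for either family of grids there is a single instance on which the error of SUR is not $O(1/N)$. It has $x_0=0$, constant $f_i$ and $\alpha\in C^\infty$.*

*(c) Each of $E_N^{\rm eq}=O(1/N)$ and $S_N^{\rm eq}=O(1/N)$ holds if and only if $A$ is bounded. If $A$ is unbounded, there is a single instance on which the error of SUR on equidistant grids is not $O(1/N)$. It has time-independent $f_i$ and $\alpha\in C^\infty$.*

The three conditions are different, because there are analytic semigroups on Hilbert spaces that are not similar to contraction semigroups [14, 17]. For analytic semigroups, the loss in (c) is measured by the length of the orbits.

**Theorem 2.5** (Exact order on equidistant grids). *Let $T$ be analytic on a Banach space $X$, and set*

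$$\ell(h):=1+\sup_{\|x\|\le1}\int_h^1\|AT(t)x\|\,\mathrm dt.$$

*Then $E_N^{\rm eq}\asymp S_N^{\rm eq}\asymp\ell(1/N)/N$.*

**Corollary 2.6** (Heat equation). *Let $A=\Delta-I$ on $L^p(\mathbb R^d)$ for $1\le p<\infty$, or on $C_0(\mathbb R^d)$ for $p=\infty$. Then, for $N\ge2$,*

$$E_N^{\rm eq}\asymp S_N^{\rm eq}\asymp\frac{(\log N)^{\sigma}}N,\qquad\sigma=\begin{cases}1,&p=1,\\1/2,&1<p\le2,\\1-1/p,&2\le p\le\infty.\end{cases}$$

**Theorem 2.7** (Banach spaces). *On every Banach space,*

$$T\text{ immediately norm continuous}\ \Rightarrow\ S_N^{\rm eq}\to0\ \Rightarrow\ E_N^{\rm free}\to0\ \Rightarrow\ \lim_{|\lambda|\to\infty}\|R(\mathrm i\lambda)\|=0.$$

*Neither the first nor the last implication can be reversed, even for contraction semigroups on separable spaces.*

**Remark 2.8.** These results relate to the earlier ones as follows.

(1) The computational example of [15] uses the translation semigroup with zero inflow on a bounded interval. Conjugation with the multiplier $e^{\mathrm i\lambda\xi}$ shows that $\|R(\mathrm i\lambda)\|$ is constant. By Lemma 3.3 below, no rounding algorithm has a uniform estimate for this generator.

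(2) For a constant source $f_i=b$ in a Hilbert space, the derivative bound of [9] forces $b\in D(A)$. Theorem 2.4(b) gives first order without such a condition. It covers, for instance, the heat equation in $L^2$ with indicator functions as actuators.

(3) Every order $\theta\in(0,1)$ occurs. For $A=\mathrm i\Delta-(I-\Delta)^\theta$ on $L^2(\mathbb R^d,\mathbb C)$, Theorem 2.3 gives $e_N\asymp N^{-\theta}$.

## 3. Proof of Theorems 2.3–2.5

We first prove bounds that hold on every Banach space. Then we treat orders below one, analytic semigroups on equidistant grids, and first order.

We write $g_i(s):=f_i(s,x_\alpha(s))$. By Grönwall's inequality, $x_\alpha$ and the $g_i$ are bounded by $C$. We also use the following fact, which follows by sampling on finer and finer partitions.

**(BV)** A function $p:[a,b]\to X$ of bounded variation is a bounded a.e. limit of finite sums $\sum_j\chi_{[s_j,b]}z_j$ with $\sum_j\|z_j\|\le\|p\|_\infty+\operatorname{Var}_{[a,b]}p$.

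### 3.1. Bounds for arbitrary semigroups

The first lemma is the Grönwall argument of [9, 15, 18] together with its converse.

**Lemma 3.1.** *Let an instance and a relaxed control $\gamma$ be given, and set*

$$\nu(t):=\sum_i\int_0^t(\alpha_i-\gamma_i)(s)\,T(t-s)g_i(s)\,\mathrm ds.$$

*Then $(1+ML)^{-1}\|\nu\|_\infty\le\|x_\alpha-x_\gamma\|_\infty\le e^{ML}\|\nu\|_\infty$.*

*Proof.* The variation of constants formula gives

$$\|x_\alpha(t)-x_\gamma(t)-\nu(t)\|\le ML\int_0^t\|x_\alpha(s)-x_\gamma(s)\|\,\mathrm ds.$$

The lower bound follows directly, and the upper bound follows from Grönwall's inequality. $\square$

For $0<\tau\le1$, we set

$$D_\tau(r):=T(r+\tau)-T(r),\qquad\Omega(\tau):=\tau+\int_0^1\|D_\tau(r)\|\,\mathrm dr.$$

We consider the functions $G(s):=\chi_{[0,t]}(s)T(t-s)g_i(s)$ on $\mathbb R$. Let $\mu(\tau)$ be the supremum of $\|G(\cdot+\tau)-G\|_{L^1}$ over all instances, all $i$ and all $t\in[0,1]$.

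**Lemma 3.2.** *We have*

$$\max\{S_N^{\rm eq},S_N^{\rm gr}\}\le C\sup_{\tau\le1/N}\mu(\tau)\qquad\text{and}\qquad\mu(\tau)\le C\,\Omega(\tau).$$

*If $T$ is analytic, then also $\mu(\tau)\le Ch\ell(h)$ for $\tau\le h\le1$.*

*Proof.* Let $h=1/N$ and $G_h:=h^{-1}\int_0^hG(\cdot+\tau)\,\mathrm d\tau$. Then $\|G-G_h\|_{L^1}\le\sup_{\tau\le h}\mu(\tau)$ and $\|G_h'\|_{L^1}\le\mu(h)/h$. Extending $\phi$ by zero, we have

$$\int_{\mathbb R}\phi_iG=\int_{\mathbb R}\phi_i(G-G_h)-\int_{\mathbb R}\Phi_iG_h'.$$

The first claim now follows from (1.1) and Lemma 3.1.

Next, let $\Omega_0(\tau):=\tau+\sup_{\|z\|\le1}\int_0^1\|D_\tau(r)z\|\,\mathrm dr$, so that $\Omega_0\le\Omega$. With $x=x_\alpha$ and $\bar g=\sum_i\alpha_ig_i$,

$$x(s+\tau)-x(s)=D_\tau(s)x_0+\int_0^sD_\tau(s-r)\bar g(r)\,\mathrm dr+\int_s^{s+\tau}T(s+\tau-r)\bar g(r)\,\mathrm dr.\tag{3.1}$$

By Fubini's theorem, the $L^1(0,1-\tau)$-norm of (3.1) is at most $C\Omega_0(\tau)$. Since $\int_0^{1-\tau}(\kappa(s+\tau)-\kappa(s))\,\mathrm ds\le\tau$, the same holds for $g_i(\cdot+\tau)-g_i$.

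If $t\le\tau$, then $\|G\|_{L^1}\le C\tau$ and there is nothing to prove. Otherwise let $t':=t-\tau$. The intervals $[-\tau,0]$ and $[t',t]$ contribute at most $C\tau$, so

$$\|G(\cdot+\tau)-G\|_{L^1}\le C\Omega_0(\tau)+\int_0^{t'}\|D_\tau(t'-s)g_i(s)\|\,\mathrm ds.\tag{3.2}$$

This proves the second claim.

Now let $T$ be analytic and $\tau\le h\le1$. Then $\|D_\tau(r)z\|\le M\tau\|AT(r)z\|$. Together with Proposition A.1, this gives

$$\Omega_0(\tau)\le Ch\ell(h),\qquad\|D_\tau(r)\|\le C\min\{1,\tau/r\},\qquad\Omega(\tau)\le C\sqrt\tau.$$

We claim that

$$\|x(t')-x(s)\|\le C\big((t'-s)/t'+\sqrt{t'-s}\big)\qquad(0\le s\le t').$$

For $s\ge t'/2$ this follows from (3.1) with the increment $t'-s$. For $s<t'/2$ it follows from the boundedness of $x$.

Replacing $g_i(s)$ by $p(s):=f_i(s,x(t'))$ therefore changes the integral in (3.2) by at most $C\int_0^{t'}(\tau/r)(r/t'+\sqrt r)\,\mathrm dr\le C\tau$. The function $p$ is bounded by $C$ and has variation at most $L$. By (BV), the remaining integral is at most $C\Omega_0(\tau)$. $\square$

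**Lemma 3.3.** *We have $E_N^{\rm free}\ge c\sup_{|\lambda|\ge32N}\|R(\mathrm i\lambda)\|$. In particular, $E_N^{\rm free}\ge c/N$.*

*Proof.* Let $\|b\|\le1$ and $|\lambda|\ge32N$. Take $x_0=0$, $f_1=Lb$, $f_i=0$ for $i\ge2$, and $\alpha_1=1-\alpha_2=(1+\cos\lambda t)/2$. For any $\beta$ with at most $N$ intervals of constancy,

$$\Big|\int_0^1e^{-\mathrm i\lambda t}\phi_1(t)\,\mathrm dt\Big|\ge\frac14-\frac2{|\lambda|}-\frac{2N}{|\lambda|}\ge\frac18.$$

Extend $y=x_\alpha-x_\beta$ by $y(t)=T(t-1)y(1)$ for $t>1$. Then $y$ is the convolution of $\chi_{[0,1]}\phi_1$ with $LT(\cdot)b$. Taking Fourier transforms gives

$$\frac L8\|R(\mathrm i\lambda)b\|\le\int_0^\infty\|y(t)\|\,\mathrm dt\le(1+M/\omega)\|x_\alpha-x_\beta\|_\infty.$$

This proves the first claim. The second follows from $\|R(\mathrm i\lambda)\|\ge(|\lambda|+\|Ab\|)^{-1}$ for a fixed unit vector $b\in D(A)$. $\square$

If $T$ is immediately norm continuous, then $\Omega(\tau)\to0$ as $\tau\downarrow0$ by dominated convergence. Hence Lemmas 3.2 and 3.3 prove the implications in Theorem 2.7.

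### 3.2. Orders below one in Hilbert spaces

The next lemma is a known Plancherel argument, *cf.* [2, 21, 22]. We include its proof for completeness.

**Lemma 3.4.** *Let $X$ be a Hilbert space, let the bounded operator $B$ commute with $T$, and let $k\in\mathbb N$. Then*

$$\|BT(t)\|\le C_kt^{-k}\sup_{\operatorname{Re}z=1/t}\|BR(z)^k\|\qquad(t>0).$$

*Proof.* Let $z=1/t+\mathrm i\lambda$. Plancherel's theorem gives $\int_{\mathbb R}\|R(z)x\|^2\,\mathrm d\lambda\le\pi M^2t\|x\|^2$, and likewise for $R(z)^*$. By Fourier inversion,

$$\frac{t^{k+1}}{(k+1)!}\langle BT(t)x,y\rangle=\frac1{2\pi}\int_{\mathbb R}e^{zt}\langle BR(z)^kR(z)x,R(z)^*y\rangle\,\mathrm d\lambda.$$

The Cauchy–Schwarz inequality yields the claim. $\square$

*Proof of Theorem 2.3.* The lower bound in (2.2) is Lemma 3.3. For the upper bound, let $B=T(\tau)-I$ with $\tau\le1/N$. For $z=a+\mathrm i\lambda$ with $a\ge0$, we have

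$$\|BR(z)\|\le M\tau\big(1+|z|\|R(z)\|\big),\qquad R(z)=(I-aR(z))R(\mathrm i\lambda),\qquad\|aR(z)\|\le M.\tag{3.3}$$

The first inequality and $\|B\|\le2M$ give $\|BR(\mathrm i\lambda)\|\le C\rho_N$. The other two relations extend this bound to all $a\ge0$. Lemma 3.4 with $k=1$ shows $\|D_\tau(t)\|\le C\min\{1,\rho_N/t\}$. Integrating and applying Lemma 3.2 proves (2.2).

If the resolvent tends to zero along $\mathrm i\mathbb R$, then $\rho_N\to0$. Hence $e_N\to0$, and the bound on $D_\tau$ shows that $T$ is immediately norm continuous. If the resolvent does not tend to zero, then $\inf_Ne_N>0$ by (2.2), and $T$ is not immediately norm continuous by the implications of Theorem 2.7. This proves (a).

In (b), necessity follows from (2.2). Conversely, assume the resolvent bound, and let $z=1/t+\mathrm i\lambda$ with $t\le1$. By (3.3), $\|R(z)\|\le C\min\{t,(1+|\lambda|)^{-\theta}\}$, and so $|z|\|R(z)\|^{1/\theta}\le C$. For a fixed integer $k\ge1/\theta$, we obtain

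$$\|BR(z)^k\|\le M\tau\big(\|R(z)\|^{k-1}+|z|\|R(z)\|^k\big)\le C\tau t^{k-1/\theta}.$$

Lemma 3.4 gives $\|D_\tau(t)\|\le C\min\{1,\tau t^{-1/\theta}\}$. Thus $\Omega(\tau)\le C\tau^\theta$, and Lemma 3.2 finishes the proof. $\square$

### 3.3. Analytic semigroups on equidistant grids

The lower bound rests on the observation that an orbit of an analytic semigroup cannot come back close to itself. A Lipschitz function of the state can therefore oscillate along the orbit as fast as the orbit moves.

**Lemma 3.5.** *Let $T$ be analytic and $\|x_0\|\le1$. Set $z(s):=T(s)x_0$ and $w(s):=\sup_{r\ge2s}\|AT(r)x_0\|$. Let $q:(0,1]\to\mathbb R$ be locally Lipschitz with $|q'(s)|\le w(s)$ a.e. and $|q(s)|\le sw(s)$. Then there is $F:X\to\mathbb R$, with supremum norm and Lipschitz constant at most $C$, such that $F(z(s))=q(s)$ on $(0,1]$.*

*Proof.* For $r,\tau>0$, the operator

$$\tau AT(r)(I-T(\tau))^{-1}=\tau\sum_{k\ge0}AT(r+k\tau)$$

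is a Riemann sum for $\int_r^\infty AT(u)\,\mathrm du=-T(r)$. The two differ by at most $\tau\int_r^\infty\|A^2T(u)\|\,\mathrm du\le C\tau/r$. Hence

$$\|AT(r)(I-T(\tau))^{-1}\|\le C(1/\tau+1/r).$$

We apply this operator with $\tau=t-s>0$ to $z(s)-z(t)$ and obtain

$$\min\{t-s,r\}\,\|AT(s+r)x_0\|\le C\|z(t)-z(s)\|.\tag{3.4}$$

The function $w$ is nonincreasing, and $w(s)\le M\|AT(u)x_0\|$ for $0<u\le2s$. If $t\le2s$, then $|q(t)-q(s)|\le(t-s)w(s)$, and we use (3.4) with $r=s$. If $t>2s$, then $|q(t)-q(s)|\le sw(s)+tw(t)$, and we use (3.4) with $r=s$ and with $r=t$. In both cases,

$$|q(t)-q(s)|\le C\|z(t)-z(s)\|.$$

Thus $F$ is well defined and Lipschitz on the orbit. It is bounded there because $sw(s)\le C$. McShane's extension, followed by truncation, completes the proof. $\square$

We turn $F$ into a nonlinearity. Fix a unit vector $b\in D(A)$ and a norming functional $b^*$. Choose a power of two $t_*\le1/2$ such that $\langle T(r)b,b^*\rangle\ge1/2$ for $r\le t_*$. Let

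$$f_1(x)=-f_2(x)=\varepsilon F(x)b,\qquad f_i=0\quad(i\ge3),$$

where the constant $\varepsilon>0$ is so small that Definition 2.1 holds. The control $\bar\alpha=(\frac12,\frac12,0,\dots,0)$ has the state $z$. By Lemma 3.1, every relaxed control $\gamma$ satisfies

$$\|x_\gamma-z\|_\infty\asymp\sup_{t\le1}\Big\|\int_0^t(\gamma_1-\gamma_2)(s)\,q(s)\,T(t-s)b\,\mathrm ds\Big\|.\tag{3.5}$$

*Proof of Theorem 2.5.* The upper bound is Lemma 3.2. For the lower bound let $h=1/N$. By Lemma 3.3 we may assume $h\le t_*$. Given $\|x_0\|\le1$, define

$$q(s):=\frac h{2\pi}\,w(t_{k+1})\sin(2\pi s/h)\quad\text{for }s\in[t_k,t_{k+1}].$$

This function satisfies the assumptions of Lemma 3.5.

Let $\beta$ be constant on the cells. Since $q$ has mean zero on each cell and $b\in D(A)$, a full cell contributes at most $Mh^2\|q\|_\infty\|Ab\|$ to the integral in (3.5). The last, incomplete cell contributes at most $Mh\|q\|_\infty$. Hence $\|x_\beta-z\|_\infty\le Ch$.

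Now take $\alpha_{1,2}=(1\pm\sin(2\pi s/h))/2$. Then $(\alpha_1-\alpha_2)q\ge0$. Evaluating (3.5) at $t_*$ and pairing with $b^*$ gives

$$\|x_\alpha-z\|_\infty\ge ch^2\sum_{t_{k+1}\le t_*}w(t_{k+1})\ge ch\int_h^{t_*}w(s)\,\mathrm ds\ge\frac{ch}2\int_{2h}^{2t_*}\|AT(r)x_0\|\,\mathrm dr.$$

The intervals $[h,2h]$ and $[2t_*,1]$ add at most $C$ to the last integral. The triangle inequality and the supremum over $x_0$ yield $E_N^{\rm eq}\ge ch\ell(h)-Ch$. Since $h\le CE_N^{\rm eq}$ by Lemma 3.3, the claim follows. $\square$

### 3.4. First order

We need two preparatory lemmas. The first reduces the semilinear problem to the operators

$$K_i(t):=\int_0^t\phi_i(s)T(t-s)\,\mathrm ds.$$

**Lemma 3.6.** *Let $T$ be analytic on a Hilbert space. If $\|K_i(t)\|\le\eta\sqrt t$ for all $i$ and $t$, then $\|x_\alpha-x_\beta\|_\infty\le C\eta$. If $x_0\in D(A)$ and $\|Ax_0\|\le1$, the bound $\|K_i(t)\|\le\eta$ suffices.*

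*Proof.* For $a\le a'\le t$, we have

$$\int_a^{a'}\phi_i(s)T(t-s)\,\mathrm ds=T(t-a')K_i(a')-T(t-a)K_i(a).$$

Therefore (BV) gives

$$\Big\|\int_a^{a'}\phi_i(s)T(t-s)g_i(s)\,\mathrm ds\Big\|\le2M\sup_{r\le a'}\|K_i(r)\|\,\big(\|g_i\|_\infty+\operatorname{Var}_{[a,a']}g_i\big).$$

By Proposition A.3, $x_\alpha-T(\cdot)x_0$ has variation at most $C$ on $[0,1]$. By Proposition A.1, $T(\cdot)x_0$ has variation at most $C$ on every interval $[a,2a]$. Hence $g_i$ has variation at most $C$ on each $[2^{-j-1}t,2^{-j}t]$. Summing over $j\ge0$ gives $\|\nu(t)\|\le C\eta\sum_j2^{-j/2}$, and Lemma 3.1 applies.

If $\|Ax_0\|\le1$, then $g_i$ has variation at most $C$ on $[0,1]$, and we take $[a,a']=[0,t]$. $\square$

The second lemma is a bang-bang principle with a bound on the number of switches. Nested partitions of this kind are known, see *e.g.* [3].

**Lemma 3.7.** *For every relaxed control $\alpha$ on a compact interval $I$, there is a binary control $\beta$ with at most $2m+1$ intervals of constancy such that $\int_I\phi(s)\,\mathrm ds=\int_Is\,\phi(s)\,\mathrm ds=0$.*

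*Proof.* Among the relaxed controls with the same two moments as $\alpha$, let $\beta$ minimize $\sum_ii\int_Is^2\beta_i(s)\,\mathrm ds$. A minimizer exists by weak* compactness. Let $H_j$ be the convex hull of the essential support of $\beta_j$. We claim that $\beta_i=0$ a.e. on $H_j$ whenever $i<j$.

Suppose not. Then there are $a<a'$ and sets of positive measure $U_1\subset\{s<a\}$, $U_2\subset[a,a']$ and $U_3\subset\{s>a'\}$ such that $\beta_j$ is bounded away from zero on $U_1\cup U_3$, and $\beta_i$ is bounded away from zero on $U_2$. Choose $\vartheta\in(0,1)$ such that

$$\psi:=\frac{\vartheta}{|U_1|}\chi_{U_1}-\frac1{|U_2|}\chi_{U_2}+\frac{1-\vartheta}{|U_3|}\chi_{U_3}$$

satisfies $\int s\psi=0$. Since also $\int\psi=0$, we have $\int s^2\psi=\int(s-a)(s-a')\psi>0$. Moving a small positive multiple of $\psi$ from $\beta_j$ to $\beta_i$ preserves the constraints and lowers the objective. This contradiction proves the claim.

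The endpoints of the $H_j$ divide $I$ into at most $2m+1$ intervals. On each of them, $\beta_j=1$ a.e. for the largest $j$ such that $H_j$ contains the interval. $\square$

*Proof of Theorem 2.4(a).* Necessity follows from Lemma 3.3 and Proposition A.1.

Let $T$ be analytic. We may assume $n:=\lfloor N/(2m+1)\rfloor\ge1$. Apply Lemma 3.7 on every cell of the graded grid with $n$ cells. Then $\Phi_i$ and $\Theta_i(t):=\int_0^t\Phi_i(s)\,\mathrm ds$ vanish at the grid points. Fix $t$ and set $H:=3\sqrt t/n$. On $[0,t]$ we have $|\Phi_i|\le H$ and $|\Theta_i|\le H^2$.

If $t\le H$, then $\|K_i(t)\|\le MH$. Otherwise, $[t-H,t]$ contributes at most $MH$ to $K_i(t)$. Two integrations by parts show that the remaining part equals

$$\Phi_i(t-H)T(H)+\Theta_i(t-H)AT(H)+\int_0^{t-H}\Theta_i(s)A^2T(t-s)\,\mathrm ds.$$

By Proposition A.1, its norm is at most $CH$. Lemma 3.6 bounds the error by $C/n$. $\square$

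*Proof of Theorem 2.4(b).* Let $T$ be analytic and similar to a contraction semigroup. Integration by parts gives

$$\langle K_i(t)x,y\rangle=\Phi_i(t)\langle x,y\rangle+\int_0^t\Phi_i(s)\langle AT(t-s)x,y\rangle\,\mathrm ds.$$

By Proposition A.2, $\|K_i(t)\|\le C\sup_{s\le t}|\Phi_i(s)|$. Both estimates follow from (1.1) and Lemma 3.6.

Now assume that the condition fails. We construct two smooth relaxed controls that SUR cannot distinguish on certain initial intervals, although their states differ by much more than $1/N$.

*Choice of the source.* For $\delta>0$, let

$$V_\delta(b):=\sup_{\|y\|\le1}\operatorname{Var}_{[0,\delta]}\langle T(\cdot)b,y\rangle=\sup\Big\{\Big\|\int_0^\delta\zeta'(s)T(s)b\,\mathrm ds\Big\|:\zeta\in C_c^\infty(0,\delta),\ |\zeta|\le1\Big\}.$$

Suppose that $V_\delta(b)\le C\|b\|$ for some $\delta$ and all $b$. By (2.1) and the semigroup law, $\langle T(\cdot)b,y\rangle$ then has variation at most $C\|b\|\|y\|$ on $[0,\infty)$. Integration by parts gives $\|\lambda R(\mathrm i\lambda)\|\le C$. By Propositions A.1 and A.2, this contradicts our assumption. The theorems of Banach–Steinhaus and Baire therefore provide a unit vector $b$ with $V_\delta(b)=\infty$ for all rational $\delta>0$.

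*Choice of the controls.* Let $a_n:=4^{-n}$. For $n\ge1$, choose $\psi_n\in C^\infty(\mathbb R,[0,1])$, positive exactly on $(a_{n+1},a_{n-1})$, with

$$\Big\|\int_0^{a_n}\psi_n'(s)T(a_n-s)b\,\mathrm ds\Big\|\ge4^n.$$

To obtain it, start from a function with this range and positivity set that equals $1/2$ on $[a_n/2,a_n]$. Then add $\zeta(a_n-\cdot)/4$ for a suitable $\zeta$ from the definition of $V_{a_n/2}(b)$.

Let $N_0=1$. Choose increasing integers $N_n$, divisible by $4^n$, such that $\varepsilon_n:=2^{-n}/(64N_n)$ satisfies $\varepsilon_n\|\psi_n\|_{C^n}\le2^{-n-2}/N_{n-1}$. Then $\Psi:=\sum_n\varepsilon_n\psi_n$ is smooth, $\Psi(0)=0$ and $|\Psi'|\le1/4$.

At a point $t\in(0,a_n]$, one or two terms of the sum are nonzero. Their indices $j$ satisfy $j\ge n$ and $2^{-j}<2\sqrt t$. Hence

$$0<\Psi(t)\le\frac{\sqrt t}{16N_n}\qquad(0<t\le a_n).\tag{3.6}$$

For $l=1,2$, we set $\alpha^{(l)}:=(\frac12+l\Psi',\frac12-l\Psi',0,\dots,0)$.

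*The output of SUR.* Consider either grid with $N=N_n$ cells. It contains $a_n$. We claim that, up to time $a_n$, SUR rounds both controls to mode $1$ on the even cells and to mode $2$ on the odd cells.

Suppose this holds before cell $k$, and let $p_k:=\int_0^{t_k}(\frac12-\beta_1)$. On the equidistant grid, $p_k=0$ for even $k$ and $p_k=-1/(2N)$ for odd $k$. On the graded grid, $p_k=(-1)^kk/(2N^2)$. In both cases,

$$p_k\ge0\ \text{ for even }k,\qquad p_k\le-\sqrt{t_{k+1}}/(4N)\ \text{ for odd }k.$$

The scores of modes $1$ and $2$ are $(t_{k+1}-t_k)/2\pm(p_k+l\Psi(t_{k+1}))$, and all other scores are zero. The claim follows from (3.6) by induction.

*The error.* Take $x_0=0$, $f_1=Lb$ and $f_i=0$ for $i\ge2$. The two rounded states agree at time $a_n$, whereas

$$\|x_{\alpha^{(2)}}(a_n)-x_{\alpha^{(1)}}(a_n)\|\ge L\Big(4^n\varepsilon_n-M\sum_{j>n}\varepsilon_j\|\psi_j'\|_\infty\Big)\ge\frac{L(2^n/64-M)}{N_n}.$$

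For one of the two controls, the error is at least half of this for infinitely many $n$. $\square$

*Proof of Theorem 2.4(c).* If $A$ is bounded, then $T$ is analytic and $\ell$ is bounded, so Theorem 2.5 gives both estimates. Conversely, let $E_N^{\rm eq}=O(1/N)$. Then $T$ is analytic by (a), and $\ell$ is bounded by Theorem 2.5. By Proposition A.4, $A$ is bounded.

It remains to construct a single instance when $A$ is unbounded. By (b), we may assume that $T$ is analytic. Then $\ell$ is unbounded by Proposition A.4. The uniform boundedness principle gives a unit vector $x_0$ whose function $w$ from Lemma 3.5 is not integrable near zero.

Choose powers of two $t_*=a_1>a_2>\cdots$ with $\int_{a_{n+1}}^{a_n}w\ge2n$. Then choose powers of two $1=h_0>h_1>\cdots$ with the following properties for $n\ge1$:

- $h_n\le a_{n+1}$ and $h_nw(a_{n+1})\le h_{n-1}$;
- the lower Riemann sum of $w$ on $[a_{n+1},a_n]$ with step $h_n$ is at least $n$.

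Set $q=0$ on $[a_1,1]$ and

$$q(s):=\frac{h_n}\pi\,w((k+1)h_n)\sin(\pi s/h_n)\quad\text{for }s\in[kh_n,(k+1)h_n]\subset[a_{n+1},a_n].$$

Lemma 3.5 applies, and $|q|\le h_n$ on $(0,a_{n+1}]$. On the grid of width $h_n$, SUR rounds $\bar\alpha$ to a control with $\beta_1-\beta_2=\operatorname{sgn}\sin(\pi s/h_n)$ a.e. Evaluating (3.5) at $a_n$ and pairing with $b^*$ shows that the error is at least $(cn-C)h_n$. $\square$

## 4. Examples

### 4.1. The heat equation

*Proof of Corollary 2.6.* By Theorem 2.5, it suffices to show that

$$\sup_{\|x\|_p\le1}\int_h^1\|\Delta e^{t\Delta}x\|_p\,\mathrm dt\asymp|\log h|^\sigma\quad\text{for small }h.$$

For $p\in\{1,\infty\}$, the upper bound follows from $\|\Delta e^{t\Delta}\|\le C/t$. For $1<p<\infty$ and $r=\max\{2,p\}$, we have

$$\Big(\int_0^\infty\|t\Delta e^{t\Delta}x\|_p^r\,\frac{\mathrm dt}t\Big)^{1/r}\le C\|x\|_p.$$

For $p\le2$ this follows from Proposition B.1 and Minkowski's inequality. For $p>2$ it follows by interpolation between $2$ and $\infty$. Hölder's inequality on $[h,1]$ gives the upper bound.

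For the lower bound with $p=1$, let $x$ be the heat kernel at time $h$. Then $\|\Delta e^{t\Delta}x\|_1=c/(t+h)$.

For $p>1$, let $n=\lfloor\log_{16}(1/h)\rfloor$. Fix a real Schwartz function $\varphi\ne0$ with Fourier support in the unit ball, and set

$$x:=\sum_{j=1}^nx_j,\qquad x_j(\xi):=\varphi(\xi-\xi^{(j)})\cos(4^j\xi_1).$$

The $x_j$ have disjoint Fourier supports, at distance comparable to $4^j$ from the origin, and $\|x_j\|_2^2=\|\varphi\|_2^2/2$. Hence $\langle-\Delta e^{t\Delta}x,x_j\rangle\ge c/t$ for $t\in[16^{-j},16^{1-j}]$. Since $\|x_j\|_{p'}\le\|\varphi\|_{p'}$, we get $\int_h^1\|\Delta e^{t\Delta}x\|_p\,\mathrm dt\ge cn$.

For $p\ge2$, we take the points $\xi^{(j)}$ so far apart that $\|x\|_p\le Cn^{1/p}$. For $p\le2$, we take $\xi^{(j)}=0$. Orthogonality of the cosines on each period cube and the decay of $\varphi$ then give $\|x\|_p\le C\sqrt n$. $\square$

### 4.2. Two shift semigroups

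We complete the proof of Theorem 2.7. As in [4], we tailor a norm to prescribed operator bounds.

Let $Y$ be the space of continuous real functions on $[0,\infty)$ that vanish on $[1,\infty)$, with the supremum norm. Let $T(t)y:=y(\cdot+t)$. Given nonempty finite sets $Z_n\subset(0,2^{-n}]$ for $n\ge1$, we call the operators

$$2^nT(2^{-n})(T(\tau)-I),\qquad\tau\in Z_n,$$

*factors of level $n$*. Let $\mathcal W_n$ be the set of products of factors whose highest level is $n$, and let $\mathcal W_0=\{I\}$.

Since $T(1)=0$, a nonzero product contains fewer than $2^j$ factors of level $j$. So $\mathcal W_n$ is finite, and its nonzero elements have fewer than $2^{n+1}$ factors, each of norm at most $2^{n+1}$ on $Y$. Define

$$|y|_n:=\max_{W\in\mathcal W_n}\|Wy\|_\infty,\qquad X:=\{y\in Y:|y|_n\to0\},\qquad\|y\|:=\max_{n\ge0}|y|_n.$$

Then $X$ is isometric to a closed subspace of $c_0(Y)$, so it is a separable Banach space. Each seminorm $|\cdot|_n$ is continuous on $Y$ and is not increased by shifts. Hence $T$ is a nilpotent contraction $C_0$-semigroup on $X$, and (2.1) holds.

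By construction, every factor is a contraction on $X$. Thus $\|D_\tau(t)\|\le2^{-n}$ for $\tau\in Z_n$ and $t\ge2^{-n}$, and therefore

$$\Omega(\tau)\le4\cdot2^{-n}\qquad(\tau\in Z_n).\tag{4.1}$$

Let $\eta_n:=2^{-n-(n+1)2^{n+1}}$. If $\|T(\tau)y-y\|_\infty\le\eta_n$ for all $\tau\in Z_n$, the count of factors gives $|y|_n\le2^{-n}$. So for $y\in Y$,

$$\|y\|_\infty\le1\ \text{ and }\ \|T(\tau)y-y\|_\infty\le\eta_n\ \ (n\ge1,\ \tau\in Z_n)\quad\Longrightarrow\quad y\in X,\ \|y\|\le1.\tag{4.2}$$

**Proposition 4.1.** *The sets $Z_n$ can be chosen such that $S_N^{\rm eq}\to0$, although $T$ is norm continuous at no point of $[0,1/2]$.*

*Proof.* We choose numbers $\lambda_n$, with $\lambda_n\eta_n\ge16$ increasing in $n$, and sets $Z_n\subset(0,8/\lambda_n]$ of cardinality $\lceil128\log(8\lambda_{n+1})\rceil$ such that

$$\frac1{|Z_n|}\sum_{\tau\in Z_n}\cos\lambda\tau\le\frac12\qquad(\lambda_n\le\lambda\le\lambda_{n+1}).\tag{4.3}$$

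Such a set exists for any given $\lambda_n<\lambda_{n+1}$. Indeed, draw its points independently and uniformly from $(0,8/\lambda_n]$. For fixed $\lambda\ge\lambda_n$, the average in (4.3) has expectation at most $1/8$. By Hoeffding's inequality, it exceeds $1/4$ with probability at most $e^{-|Z_n|/128}$. It is $1$-Lipschitz in $\lambda$, so a union bound over a $\frac14$-net with at most $4\lambda_{n+1}$ points gives (4.3) with positive probability.

Let $\varepsilon_n:=8/(\lambda_{n+1}\eta_{n+1})\le1/2$. Since $|Z_n|$ is logarithmic in $\lambda_{n+1}$, we can choose $\lambda_{n+1}$ inductively so large that

$$2\varepsilon_n\Big(1+2\sum_{j\le n}|Z_j|\Big)^{1/\eta_n}<\frac1n.\tag{4.4}$$

*The estimate.* Let $\Gamma:=\langle G(\cdot),x^*\rangle$, with $G$ as in Section 3.1 and $\|x^*\|\le1$. This function is bounded by $C$ and supported in $[0,1]$. By Lemma 3.2 and (4.1),

$$\|\Gamma(\cdot+\tau)-\Gamma\|_{L^2}^2\le C2^{-n}\qquad(\tau\in Z_n).$$

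We average over $Z_n$ and apply Plancherel's theorem and (4.3). This bounds the integral of $|\hat\Gamma|^2$ over $\lambda_n\le|\lambda|\le\lambda_{n+1}$ by $C2^{-n}$. Summing gives $\int_{|\lambda|\ge\lambda_n}|\hat\Gamma|^2\le C2^{-n}$.

For SUR, (1.1) yields $|\hat\phi_i(\lambda)|\le C(1+|\lambda|)/N$. Splitting Parseval's identity at $\lambda_n$, we find

$$\Big|\int\phi_i\Gamma\Big|\le C\big(\lambda_n^{3/2}/N+2^{-n/2}\big)\quad\text{for all }n.$$

Lemma 3.1 now gives $S_N^{\rm eq}\to0$.

*Failure of norm continuity.* Define

$$\delta_n(t):=\inf\Big\{\sum_l\eta_{j_l}+\frac1{\varepsilon_n}\Big|t-\sum_l\pm\tau_l\Big|\Big\},$$

where the infimum runs over all signs and all finite, possibly empty, families $\tau_l\in Z_{j_l}$ with $j_l\le n$. This function is even and subadditive. Since $Z_j\subset(0,\eta_j/2]$, it satisfies $2|t|\le\delta_n(t)\le|t|/\varepsilon_n$.

Moreover, $\delta_n(\tau)\le\eta_j$ for all $j$ and $\tau\in Z_j$. For $j\le n$ this holds by definition. For $j>n$ it follows from $\tau/\varepsilon_n\le\lambda_{n+1}\eta_{n+1}/\lambda_j\le\eta_j$. By (4.2), the function

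$$y_n(t):=\max\{0,1-\delta_n(t-1/2)\}$$

lies in the unit ball of $X$.

If $\delta_n(t)<1$, then $t$ is within $\varepsilon_n$ of a signed sum of fewer than $1/\eta_n$ elements of $Z_1\cup\dots\cup Z_n$. By (4.4), these points $t$ form a set of measure less than $1/n$. So there is $s_n\in(0,1/n)$ with $y_n(1/2+s_n)=0$. Since $y_n(1/2)=1$, we get $\|T(t+s_n)-T(t)\|\ge1$ for all $t\le1/2$. $\square$

**Proposition 4.2.** *The sets $Z_n$ can be chosen such that $\|R(\mathrm i\lambda)\|\to0$ as $|\lambda|\to\infty$, although $\inf_NE_N^{\rm free}>0$.*

*Proof.* Choose integers $k_n$, $n\ge0$, with $2\pi k_n^{-1/2}\le\eta_{n+1}$. In particular, $2^{-k_n}\le\eta_{n+1}$. Let

$$j_n:=k_0+\dots+k_{n-1},\qquad Z_n:=\{2^{-j}:j_n\le j<j_{n+1}\}\subset(0,\eta_n].$$

For large $|\lambda|$, there is $\tau\in Z_n$ with $1\le|\lambda|\tau\le2$, where $n\to\infty$ as $|\lambda|\to\infty$. The resolvent decays because of (4.1) and the identity

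$$(e^{\mathrm i\lambda\tau}-1)R(\mathrm i\lambda)=\int_0^1e^{-\mathrm i\lambda t}D_\tau(t)\,\mathrm dt+\int_0^\tau e^{\mathrm i\lambda(\tau-t)}T(t)\,\mathrm dt.$$

For the lower bound, we set

$$P_n(t):=k_n^{-1/2}\sum_{j=j_n}^{j_{n+1}-1}\sin(2\pi2^jt),\qquad Q_n:=\sin P_n,\qquad b_n(t):=\tfrac12\max\{0,1-t\}\,Q_n(t).$$

A shift by $2^{-r}\in Z_l$ affects only the terms with $j<r$. So it leaves $P_n$ unchanged if $l<n$, and in general it changes $P_n$ by at most $\eta_{n+1}\min\{1,2^{j_{n+1}-r}\}$. This is at most $\eta_l$ for $l\in\{n,n+1\}$, and at most $2^{-k_{l-1}}\le\eta_l$ for $l\ge n+2$. Since also $2^{-r}\le\eta_l$, (4.2) gives $\|b_n\|\le1$.

The function $Q_n$ is odd and has period $2^{-j_n}$. Hence the integral of $b_n$ over any interval is bounded by $C2^{-j_n}$ in absolute value. Also $Q_n(1-t)^2=Q_n(t)^2$, so $\int_0^1Q_nb_n=\frac14\int_0^1Q_n^2$.

Take $x_0=0$, $f_1=Lb_n$, $f_i=0$ for $i\ge2$, and $\alpha_1(s)=1-\alpha_2(s)=(1+Q_n(1-s))/2$. Let $\beta$ have at most $N$ intervals of constancy. Evaluating the final states at the point $0$ gives

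$$\|x_\alpha(1)-x_\beta(1)\|\ge L\int_0^1\phi_1(1-t)b_n(t)\,\mathrm dt\ge\frac L8\int_0^1Q_n^2-CN2^{-j_n}.$$

On $(0,1)$, $P_n$ has the same distribution as $k_n^{-1/2}\sum_{j<k_n}\sin(2\pi2^jt)$. Proposition B.2 therefore gives $\int_0^1Q_n^2\to(1-e^{-1})/2$. Letting $n\to\infty$, we obtain $E_N^{\rm free}\ge L(1-e^{-1})/16$ for every $N$. $\square$

## 5. Conclusion

The lack of a priori estimates in [15] cannot be repaired by a different proof or a different rounding algorithm. On Hilbert spaces, uniform estimates for Lipschitz data exist exactly for immediately norm continuous semigroups. The first-order estimate for ODEs on equidistant grids extends to no unbounded generator on these spaces if arbitrary initial values are allowed. For analytic semigroups similar to contraction semigroups, a graded grid or an initial value in $D(A)$ restores it without any differentiability of the nonlinearity.

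Our lower bounds are worst-case statements over Definition 2.1. In particular, the nonlinearities in Section 3.3 are nonlocal, and we make no claim about the exact order for the narrower class of superposition operators. On general Banach spaces, we have shown that neither of the two classical conditions characterizes the existence of an estimate, but we have not given a replacement for them.

## Appendix A. Results from semigroup theory

We assume (2.1). The statements for real spaces follow by complexification.

**Proposition A.1** (Sect. 3.7 in [1]). *$T$ is analytic if and only if $\sup_{\lambda\in\mathbb R}\|\lambda R(\mathrm i\lambda)\|<\infty$. In this case, $\|A^kT(t)\|\le C_kt^{-k}$ for all $t>0$ and $k\in\mathbb N$.*

**Proposition A.2** ([5, 14], see also Sects. 2 and 3 in [11]). *An analytic semigroup on a Hilbert space is similar to a contraction semigroup if and only if*

$$\int_0^\infty|\langle AT(s)x,y\rangle|\,\mathrm ds\le C\|x\|\|y\|\quad\text{for all }x,y\in X.$$

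**Proposition A.3** (Maximal regularity, [6]). *Let $T$ be analytic on a Hilbert space. Then $g\mapsto\int_0^\cdot T(\cdot-s)g(s)\,\mathrm ds$ is bounded from $L^2((0,1),X)$ to $H^1((0,1),X)$.*

**Proposition A.4** ([7, 12], see also Sect. 2 in [10]). *If $\int_0^1\|AT(t)x\|\,\mathrm dt\le C\|x\|$ for all $x\in D(A)$, then $A$ is bounded or $X$ contains a complemented copy of $\ell^1$.*

## Appendix B. Results from harmonic analysis

**Proposition B.1** (Littlewood–Paley inequality, [20]). *For $1<p<\infty$ and $x\in L^p(\mathbb R^d)$,*

$$\Big\|\Big(\int_0^\infty|t\Delta e^{t\Delta}x|^2\,\frac{\mathrm dt}t\Big)^{1/2}\Big\|_p\le C_p\|x\|_p.$$

**Proposition B.2** (Lacunary central limit theorem, [19]). *With respect to Lebesgue measure on $(0,1)$, the functions $k^{-1/2}\sum_{j=0}^{k-1}\sin(2\pi2^jt)$ converge in distribution, as $k\to\infty$, to the centered normal law with variance $1/2$.*
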